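# On the hypervolume of multiobjective knapsack problems: a sharp guarantee for greedy solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the hypervolume, with the origin as reference point, of 0–1 knapsack problems with $m$ non-negative objectives. If any $m$ items fit into the knapsack, we show that the greedy solutions of weighted sum problems dominate an explicit fraction of the volume dominated by the linear relaxation. Under a cardinality constraint $k\ge m$, the supported solutions therefore attain at least the fraction $\prod_{r=1}^{m-1}(1-r/k)$ of the hypervolume of the nondominated set. This fraction is best possible for all $k\ge m$. The proof rests on a mixed volume inequality. We also consider the best single solution, that is, the $m$-dimensional rectangular knapsack problem. For $k\ge m$, with $m$ part of the input, we give a polynomial time algorithm with approximation ratio $\prod_{r=1}^{m-1}(1-r^2/k^2)^{-1}=\exp(\mathcal O(m^3/k^2))$. For $k$ polynomially bounded in $m$, this exponent is optimal up to a constant factor unless $\mathcal P=\mathcal{NP}$.

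**Keywords** Multiobjective knapsack problem · Hypervolume · Supported solutions · Rectangular knapsack problem · Approximation algorithm · Mixed volume

## 1 Introduction

In the *multiobjective knapsack problem* (MOKP), each item $i\in\{1,\dots,n\}$ has a positive integer weight $w_i$ and a vector $p_i=(p_i^1,\dots,p_i^m)^\top$ of $m\ge2$ non-negative integer profits. With the profit matrix $P=(p_1,\dots,p_n)$ and a positive integer capacity $W<\sum_i w_i$, the problem is

$$\max\ Px\qquad\text{s.t.}\quad w^\top x\le W,\quad x\in\{0,1\}^n. \tag{MOKP}$$

We assume that no row of $P$ is zero. Solutions are identified with item sets $S$, with profit vector $p(S)$ and weight $w(S)$, and $\mathcal X$ denotes the family of feasible sets. The problem is *cardinality constrained* if all weights equal 1, and we then write $k$ for $W$.

The nondominated set can be exponentially large, so one usually looks for a representation $\mathcal S\subseteq\mathcal X$. A standard measure of its quality is the *hypervolume* (Zitzler and Thiele 1998). We take the origin as reference point throughout:

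$$\operatorname{HV}(\mathcal S):=\operatorname{vol}\{y\in\mathbb R^m: 0\le y\le p(S)\text{ for some }S\in\mathcal S\}.$$

In particular, $\operatorname{HV}(\mathcal X)$ is the hypervolume of the nondominated set.

The most accessible solutions come from sorting. We call $S\in\mathcal X$ a *greedy solution* if there is a vector $\lambda\in\mathbb R^m$ with positive entries such that

$$\frac{\lambda^\top p_i}{w_i}\ge\frac{\lambda^\top p_l}{w_l}\qquad\text{for all } i\in S,\ l\notin S. \tag{1}$$

Let $\mathcal G$ be the family of greedy solutions. Under a cardinality constraint, every greedy solution extends to a *supported* solution, that is, to a maximizer of a positive weighted sum of the objectives.

Our main result determines how much hypervolume can be lost by using only these solutions. Under a cardinality constraint $k\ge m$,

$$\operatorname{HV}(\mathcal G)\ \ge\ \prod_{r=1}^{m-1}\Big(1-\frac rk\Big)\cdot\operatorname{HV}(\mathcal X), \tag{2}$$

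and the constant cannot be improved. It depends neither on the number of items nor on their profits. For three objectives and $k=100$, the supported solutions always attain more than 97% of the total hypervolume. Theorem 1 proves a stronger statement, which allows general weights as long as any $m$ items fit, and which compares with the linear relaxation.

At the other extreme, one may ask for a single representative. Under a cardinality constraint this is the *$m$-dimensional rectangular knapsack problem*

$$\max\ f(x):=\prod_{j=1}^m\sum_{i=1}^n p_i^jx_i\qquad\text{s.t.}\quad\sum_{i=1}^n x_i\le k,\quad x\in\{0,1\}^n. \tag{mRKP}$$

Schulze et al. (2020) introduced the case $m=2$ and raised the question of approximation ratios in higher dimensions. As usual, a $\rho$-approximation algorithm returns a feasible solution of value at least $\mathrm{OPT}/\rho$. For $k\ge m$, we obtain the ratio

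$$\rho(m,k):=\prod_{r=1}^{m-1}\Big(1-\frac{r^2}{k^2}\Big)^{-1}\le\Big(\frac{e^2}{4}\Big)^{m^3/k^2} \tag{3}$$

in time polynomial in the whole input, including $m$. For polynomially bounded $k\ge m$, we show that a ratio of $\exp(c\,m^3/k^2)$ is $\mathcal{NP}$-hard to achieve, where $c>0$ is an absolute constant.

Section 2 reviews earlier work. In Sect. 3 we illustrate and prove the bound for greedy solutions. Section 4 contains the approximation algorithm for mRKP and an extension to general weights, and Sect. 5 contains the hardness result. We close with open questions in Sect. 6.

## 2 Multiobjective knapsack problems

For fixed $m$, the nondominated set of MOKP admits a fully polynomial time approximation scheme (FPTAS), see Erlebach et al. (2002). This also approximates the hypervolume. However, the run time is exponential in $m$, and the result says nothing about supported solutions.

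Sayın (2024) observed experimentally, for knapsack and assignment problems, that supported points almost always represent the nondominated set well. Worst case theory has pointed the other way: for maximization problems, supported solutions do not in general approximate every nondominated point within a bounded factor (Bazgan et al. 2022). We are not aware of a published worst case guarantee for their hypervolume in MOKP. Algorithmic work on the hypervolume mostly concerns explicitly listed points (Kuhn et al. 2016; Bringmann et al. 2017), or uses it as a scalarizing function (Paquete et al. 2022).

The constant in (2) has a precedent when items may be repeated. The problem then concerns the $k$-fold Minkowski sum of a star-shaped set, and the constant comes from counting lattice cells in a simplex, as in Fradelizi et al. (2022, proof of Lemma 2). This argument does not apply when each item is available only once, or when weights differ. Our proof uses mixed volumes of relaxations with different capacities. Mixed volumes of slices of a cube were studied by Ehrenborg et al. (1998) and Postnikov (2009).

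For mRKP with $m=2$, Schulze et al. (2020) gave a 4.5-approximation algorithm, and Bökler et al. (2022) proved $\mathcal{NP}$-hardness and gave an FPTAS. For variable $m$, the geometric mean $f^{1/m}$ is the Nash welfare of $m$ agents who share $k$ public goods. Garg et al. (2021) approximate it within a factor $\mathcal O(m)$ for $k\ge m$. By (3), this factor improves to $(e^2/4)^{m^2/k^2}$, which is less than 1.85 and tends to 1 as $k/m$ grows.

## 3 Greedy representations

In this section profits may be non-negative reals. For $s\ge0$, let

$$K_s:=\{y\in\mathbb R^m: 0\le y\le Px\text{ for some }x\in[0,1]^n\text{ with }w^\top x\le s\}$$

be the polytope dominated by the linear relaxation with capacity $s$. Clearly $\operatorname{HV}(\mathcal X)\le\operatorname{vol}(K_W)$.

Suppose that every set of at most $m$ items is feasible. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the sorted weights, and put

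$$s_q:=W+1-\sum_{l=1}^q w_{(l)}\quad(q=1,\dots,m),\qquad\gamma:=\prod_{q=1}^m\frac{s_q}{W}.$$

Then $W\ge s_1>\dots>s_m\ge1$. Since the weights are integers,

$$w(S\setminus E)\ge s_q\qquad\text{whenever } w(S)>W,\ E\subseteq S,\ |E|=q\in\{1,\dots,m\}. \tag{4}$$

Under a cardinality constraint, $s_q=k+1-q$ and $\gamma$ is the constant in (2). We write $V$ for the mixed volume in $\mathbb R^m$, normalized by $V(Q,\dots,Q)=\operatorname{vol}(Q)$.

**Theorem 1** *If every set of at most $m$ items is feasible for MOKP, then*

$$\operatorname{HV}(\mathcal G)\ \ge\ V(K_{s_1},\dots,K_{s_m})\ \ge\ \gamma\cdot\operatorname{vol}(K_W)\ \ge\ \gamma\cdot\operatorname{HV}(\mathcal X).$$

### 3.1 Illustrative interpretation

***Example 1*** Consider a cardinality constraint, and let the items be $k$ copies of each unit vector of $\mathbb R^m$. Every feasible set is greedy, with $\lambda=(1,\dots,1)^\top$. Up to a null set, the dominated region consists of the unit cubes whose upper corner is a positive integer vector with coordinate sum at most $k$. Hence $\operatorname{HV}(\mathcal G)=\binom km$. The polytope $K_k$ is a simplex of volume $k^m/m!$. For $k\ge m$, the first two inequalities of Theorem 1 are thus equalities.

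Now add $k$ copies of $(1-\delta)z$ for every $z$ in a finite $\delta$-net of the standard simplex. For any positive $\lambda$, the $k$ copies of some unit vector are strictly better than all new items. So no greedy or supported solution contains a new item, and their hypervolume remains $\binom km$. However, $\operatorname{HV}(\mathcal X)$ tends to $k^m/m!$ as $\delta\to0$. The data can be chosen rational and scaled to integers.

Thus (2) is best possible for all $k\ge m$. For $k<m$, the same instance has $\operatorname{HV}(\mathcal G)=0<\operatorname{HV}(\mathcal X)$, so no guarantee exists.

***Remark 1*** A standard rounding argument gives a weaker bound. Each $y\in K_{s_m}$ is dominated by a basic solution of weight at most $s_m$ with at most $m$ fractional entries. By (4), rounding it up gives a feasible set, so $\operatorname{HV}(\mathcal X)\ge(s_m/W)^m\operatorname{vol}(K_W)$. For $k=m$ this factor is $m^{-m}$, whereas $\gamma=m!/m^m>e^{-m}$.

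The proof of Theorem 1 accounts for the volume on which rounding up fails. This volume lies in cells attached to certain facets of $K_W$. We lower the arguments of $V(K_W,\dots,K_W)$ to $K_{s_1},\dots,K_{s_m}$ in a particular order, and show that the decrease in the normal direction of each such facet pays for its cell.

### 3.2 Bounds

For a nonempty polytope $Q$ and a unit vector $u$, let $h(Q,u):=\max_{y\in Q}u^\top y$, and let $Q^u$ be the face on which this maximum is attained. We use the following facts (Schneider 2014, Sect. 5.1).

- **(V1)** The mixed volume is symmetric, non-negative and continuous. It is monotone and positively homogeneous in each argument.
- **(V2)** If $v$ denotes the $(m-1)$-dimensional mixed volume, then
$$V(Q_1,\dots,Q_m)=\frac1m\sum_u h(Q_1,u)\,v(Q_2^u,\dots,Q_m^u).$$
The sum runs over all unit vectors and has finitely many nonzero terms.
- **(V3)** A mixed volume is zero if, for some $\ell\ge1$, there are $\ell$ arguments that lie in translates of one linear subspace of dimension less than $\ell$.

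For now we assume *general position*: all square submatrices of $P$, extended by the row $w^\top$, are nonsingular. This assumption is removed in the proof of Theorem 1.

For $\lambda\ge0$, $\lambda\ne0$, define

$$I:=\{i:\lambda^\top p_i>w_i\},\qquad G:=\{i:\lambda^\top p_i=w_i\},\qquad J:=\{j:\lambda_j>0\}.$$

We have $|G|\le|J|$, since otherwise the rows in $J$ and the row $w^\top$ would be dependent on $|J|+1$ columns. We call $\lambda$ *basic* if $|G|=|J|$. A basic vector is determined by $(G,J)$, so there are at most $\binom{n+m}{m}$ of them. Let

$$\mathcal B:=\{I\cup G:\ \lambda\text{ basic},\ w(I\cup G)\le W\}.$$

A basic vector is *critical* if $w(I)<W<w(I\cup G)$.

For $s\ge w(I)$, let $L_s=L_s(\lambda)\subseteq K_s$ be the polytope of all $y$ for which there is an $x\in[0,1]^n$ with

$$\begin{gathered}x_i=1\ \ (i\in I),\qquad x_i=0\ \ (i\notin I\cup G),\qquad w^\top x\le s,\\ y_j=(Px)_j\ \ (j\in J),\qquad 0\le y_j\le(Px)_j\ \ (j\notin J).\end{gathered} \tag{5}$$

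**Lemma 1** *In general position,*

$$\operatorname{vol}(K_W)-\operatorname{HV}(\mathcal B)\le\sum_{\lambda\text{ critical}}\operatorname{vol}(L_W(\lambda)).$$

***Proof*** Let $y\in K_W$, $y\neq0$. Take an optimal solution $x$ of

$$\min\{w^\top x: Px\ge y,\ x\in[0,1]^n\}$$

and optimal multipliers $\lambda\ge0$ for the constraints $Px\ge y$. Then $w^\top x\le W$, and $x$ minimizes $\sum_i(w_i-\lambda^\top p_i)x_i$ over the cube. Since $x\ne0$, also $\lambda\ne0$. Together with complementary slackness, this shows $y\in L_W(\lambda)$.

The polytope $L_W(\lambda)$ depends only on $(I,G,J)$, so finitely many of these polytopes cover $K_W\setminus\{0\}$. Its dimension is at most $|G|+m-|J|$, and at most $m-|J|$ if $w(I)=W$. It is therefore a null set unless $\lambda$ is basic and $w(I)<W$. In that case either $\lambda$ is critical, or $I\cup G\in\mathcal B$ and $p(I\cup G)$ dominates all of $L_W(\lambda)$. □

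We next transform the tuple $(W,\dots,W)$ into $(s_1,\dots,s_m)$. For $r=W-1,W-2,\dots,s_m$, we go through the indices $q$ with $s_q\le r$ in increasing order and lower entry $q$ from $r+1$ to $r$. We call this *step* $(q,r)$. After all steps with a given $r$, entry $l$ equals $\max\{s_l,r\}$. During step $(q,r)$, the other $m-1$ entries $\tau_l$, $l\neq q$, satisfy

$$\tau_l\ge r,\qquad\text{and}\qquad\tau_l=s_l\ \text{ if }\ \tau_l>r+1. \tag{6}$$

For an increasing family of nonempty polytopes $Q=(Q_s)$, put

$$\delta_Q(q,r,u):=\frac1m\big(h(Q_{r+1},u)-h(Q_r,u)\big)\cdot v\big((Q^u_{\tau_l})_{l\ne q}\big)\ \ge\ 0.$$

By (V2), the decrease of the mixed volume in step $(q,r)$ is $\sum_u\delta_Q(q,r,u)$. For every integer $a$ with $s_m\le a\le W$, summation gives

$$\operatorname{vol}(Q_W)-V\big(Q_{\max\{s_1,a\}},\dots,Q_{\max\{s_m,a\}}\big)=\sum_{(q,r):\,r\ge a}\ \sum_u\delta_Q(q,r,u). \tag{7}$$

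Only polytopes $Q_s$ with $s\ge a$ occur in this identity. The next lemma shows that, for a critical cell, only one direction contributes to it.

**Lemma 2** *In general position, let $\lambda$ be critical and let $(q,r)$ be a step with $r\ge a:=w(I)$. If $\delta_L(q,r,u)>0$, then $u=\lambda/\|\lambda\|$.*

***Proof*** Let $g:=|G|=|J|$. Define $\tilde u_j:=u_j$ for $j\in J$ and $\tilde u_j:=\max\{u_j,0\}$ for $j\notin J$. Put

$$t_i:=\tilde u^\top p_i\ \ (i\in G),\qquad A:=\{i\in G:t_i>0\},\qquad Z:=\{j\notin J:u_j=0\}.$$

Maximizing first over $y$ in (5), we obtain

$$h(L_s,u)=\tilde u^\top p(I)+\max\Big\{t^\top x:\ x\in[0,1]^G,\ \sum_{i\in G}w_ix_i\le s-a\Big\}. \tag{8}$$

The right-hand side is constant for $s\ge a+w(A)$. Since $h(L_{r+1},u)>h(L_r,u)$, integrality yields

$$r+1\le a+w(A). \tag{9}$$

In particular, $A\ne\emptyset$. Every maximizer $x$ in (8) satisfies

$$\sum_{i\in A}w_ix_i=\min\{w(A),\,s-a\}. \tag{10}$$

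Otherwise it could be improved by setting the entries outside $A$ to zero and increasing an entry in $A$.

Every point $y\in L_s^u$ arises from such a maximizer, extended as in (5). It has $y_j=(Px)_j$ if $j\in J$ or $u_j>0$, and $y_j=0$ if $j\notin J$ and $u_j<0$. Hence there is a linear map $M:\mathbb R^G\to\mathbb R^m$, independent of $s$, such that the difference of any two points of $L_s^u$ lies in $M(x-x')+\mathbb R^Z$ for two maximizers $x,x'$. Here $\mathbb R^Z$ is the coordinate subspace indexed by $Z$.

By (10), all faces $L_s^u$ thus lie in translates of $M(D)+\mathbb R^Z$, where

$$D:=\Big\{d\in\mathbb R^G:\ t^\top d=0,\ \sum_{i\in A}w_id_i=0\Big\}.$$

We have $\dim D\le g-1$ and $|Z|\le m-g$. The $m-1$ faces in $\delta_L(q,r,u)$ have positive mixed volume, so (V3) forces equality in both bounds. Therefore $u$ vanishes outside $J$, and the two equations defining $D$ are proportional. This gives a number $\kappa>0$ with

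$$u^\top p_i=\kappa\, w_i\qquad\text{for all }i\in A. \tag{11}$$

Suppose that $b:=|G\setminus A|\ge1$. Since $w(I\cup G)>W$, inequality (4) gives $a+w(A)\ge s_b$. If $\tau_l>a+w(A)$, then $\tau_l=s_l$ by (6) and (9), and hence $l<b$. So at least $(m-1)-(b-1)=m-b\ge1$ of the entries $\tau_l$ are at most $a+w(A)$.

For these entries, (10) shows that all maximizers vanish outside $A$. The corresponding faces lie in translates of $M(D\cap\mathbb R^A)+\mathbb R^Z$, whose dimension is at most

$$(|A|-1)+(m-g)=m-b-1.$$

This contradicts (V3). Hence $A=G$. The submatrix of $P$ with rows $J$ and columns $G$ is nonsingular, so (11) gives $u=\kappa\lambda$. □

**Lemma 3** *In general position, $\operatorname{HV}(\mathcal B)\ge V(K_{s_1},\dots,K_{s_m})$.*

***Proof*** Let $\lambda$ be critical, and put $a:=w(I)$, $g:=|G|$ and $u_\lambda:=\lambda/\|\lambda\|$. By (4), $a\ge s_g\ge s_m$. We apply (7) to $Q=L$. In the mixed volume on the left, $L_a$ occurs at least $m-g+1$ times, and it has dimension at most $m-g$. This mixed volume vanishes by (V3), and Lemma 2 gives

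$$\operatorname{vol}(L_W(\lambda))=\sum_{(q,r):\,r\ge a}\delta_L(q,r,u_\lambda). \tag{12}$$

Let $a\le s\le W$. If $y\in K_s$ and $x$ is a corresponding fractional solution, then

$$\lambda^\top y\le\lambda^\top Px=\sum_{i=1}^n(\lambda^\top p_i-w_i)x_i+w^\top x\le\sum_{i\in I}(\lambda^\top p_i-w_i)+s.$$

Equality is attainable because $w(I)\le s<w(I\cup G)$, and it implies (5). Hence $K_s^{u_\lambda}\subseteq L_s\subseteq K_s$. The two polytopes thus have the same face and the same support value in direction $u_\lambda$, and we may replace $\delta_L$ by $\delta_K$ in (12).

Different critical vectors have different directions. Indeed, for $\theta>1$ the set $I$ belonging to $\theta\lambda$ contains the set $I\cup G$ belonging to $\lambda$, so its weight exceeds $W$. As all terms $\delta_K$ are non-negative, (12) and (7) yield

$$\sum_{\lambda\text{ critical}}\operatorname{vol}(L_W(\lambda))\le\sum_{(q,r)}\sum_u\delta_K(q,r,u)=\operatorname{vol}(K_W)-V(K_{s_1},\dots,K_{s_m}).$$

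Lemma 1 completes the proof. □

***Proof of Theorem 1*** We have $K_s\supseteq\frac sWK_W$ for $0\le s\le W$, so the second inequality follows from (V1). The third is clear.

For the first, define $P(\varepsilon)$ by $p_i^j(\varepsilon):=p_i^j+\varepsilon\,w_i\cdot(i)^j$, where $(i)^j$ is the $j$th power of $i$. The matrix with entries $w_i\cdot(i)^j$, $j=0,\dots,m$, has only positive minors, since they are positive multiples of generalized Vandermonde determinants. Each minor of $P(\varepsilon)$, extended by $w^\top$, is a polynomial in $\varepsilon$ whose leading coefficient is such a minor, up to sign. Thus $P(\varepsilon)$ is in general position for all small $\varepsilon>0$.

By Cramer's rule, the signs of these polynomials determine the family $\mathcal B$. It is therefore the same for all small $\varepsilon>0$, and we denote it by $\mathcal B(P)$. The polytopes $K_s$ and the hypervolume of a fixed family depend continuously on the profits. Letting $\varepsilon\to0$ in Lemma 3 gives

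$$\operatorname{HV}(\mathcal B(P))\ge V(K_{s_1},\dots,K_{s_m}). \tag{13}$$

Taking a limit of normalized basic vectors shows that every set in $\mathcal B(P)$ satisfies (1) for some $\lambda\ge0$, $\lambda\ne0$.

It remains to make $\lambda$ positive. Let $N_\eta$ arise from the $m\times m$ identity matrix by adding $\eta>0$ to every entry. A set that satisfies (1) for the profits $N_\eta P$ and a nonzero $\lambda\ge0$ also satisfies it for $P$ and the positive vector $N_\eta\lambda$. Hence $\mathcal B(N_\eta P)\subseteq\mathcal G$. By (13), the first inequality of the theorem holds for the fixed family $\mathcal G$ when both sides are evaluated with the profits $N_\eta P$. Now let $\eta\to0$. □

The proof has two algorithmic consequences.

**Corollary 1** *Consider instances of MOKP in which every set of at most $m$ items is feasible.*

*(a) For fixed $m$, one can compute in polynomial time at most $\binom{n+m}{m}$ feasible solutions whose hypervolume is at least $\gamma\operatorname{vol}(K_W)$.*

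*(b) For $m$ part of the input, a randomized algorithm returns, with probability at least $3/4$, a number between $\operatorname{HV}(\mathcal X)$ and $(1+\varepsilon)\operatorname{HV}(\mathcal X)/\gamma$. Its run time is polynomial in the encoding length and in $1/\varepsilon$.*

***Proof*** For (a), compute $\mathcal B(P)$ by enumerating the pairs $(G,J)$. Each required sign is that of the lowest nonzero coefficient of a polynomial of degree at most $m$. Then apply (13).

For (b), note that separation over $K_W$ is a linear programming problem. Moreover, $K_W$ contains the origin and the unit vectors, and it lies in the box with corners $0$ and $\sum_ip_i$. Its volume can therefore be approximated to any relative error in randomized polynomial time (Dyer et al. 1991). By Theorem 1, $\operatorname{HV}(\mathcal X)\le\operatorname{vol}(K_W)\le\operatorname{HV}(\mathcal X)/\gamma$. □

## 4 Approximation algorithms

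We turn to a single representative solution. For an item set $T$, let

$$R(T):=\max\{f(x):\ x\in[0,1]^n,\ w^\top x\le W,\ x_i=0\text{ for }i\notin T\}.$$

Then $R(\{1,\dots,n\})$ is positive and at least $\mathrm{OPT}$. If $T$ is feasible, $R(T)$ is its objective value.

The value $R(T)$ is zero exactly if some objective vanishes on $T$. Otherwise $R(T)^{1/m}\ge W/\sum_iw_i$. Since $f^{1/m}$ is concave, the ellipsoid method (Grötschel et al. 1988) approximates $R(T)$ to relative error $\eta$ in time polynomial in the encoding length and in $\log(1/\eta)$.

Algorithm 1 repeatedly deletes the item whose removal harms the relaxation least. Backward deletion is familiar from subset selection for matrices (Avron and Boutsidis 2013). Here, solving the relaxation again after each deletion cancels the first-order loss.

---
**Algorithm 1** Approximation algorithm for mRKP

**Input:** profit matrix $P$, capacity $k\ge m$

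1. Set $T:=\{1,\dots,n\}$, $U:=\prod_j\sum_ip_i^j$ and $\eta:=1/(2nUk^{2m})$.
2. While $|T|>k$:
   - For each $i\in T$, compute $R_i$ with $(1-\eta)R(T\setminus\{i\})\le R_i\le R(T\setminus\{i\})$.
   - Delete from $T$ an item $i$ with largest $R_i$.

**Output:** the solution $T$

---

We state the deletion estimate for general weights.

**Lemma 4** *Let $w(T)>W$, and suppose that $R(T\setminus\{i\})<R(T)$ for all $i\in T$. Then $R(T)$ is attained by some $x$ with $w^\top x=W$ that is positive on $T$ and whose set $F$ of fractional entries satisfies $1\le|F|\le m$. For every $i\in F$ and $\sigma_i:=mw_ix_i/W$,*

*(a) $R(T\setminus\{i\})\ge(1-\sigma_i)R(T)$;*

*(b) $R(T\setminus\{i\})\ge(1-\sigma_i^2)R(T)$ if $w(T)-w_i\ge W$.*

***Proof*** As $f$ is monotone, some optimal $x$ has $w^\top x=W$. Among these, choose one with fewest fractional entries. The hypothesis implies $y:=Px>0$, and $x_i>0$ and $p_i\ne0$ for all $i\in T$. Also $F\ne\emptyset$, because $w(T)>W$.

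The partial derivatives $\pi_i:=\sum_jp_i^j/y_j$ of $\ln f$ satisfy $\pi^\top x=m$. By optimality, there is a $\mu>0$ with $\pi_i=\mu w_i$ on $F$ and $\pi_i\ge\mu w_i$ on $T\setminus F$. Hence $\mu\le m/W$.

If $|F|>m$, some $d\ne0$ supported on $F$ has $Pd=0$. Then $\mu w^\top d=\pi^\top d=0$. Moving along $d$ reduces the number of fractional entries, a contradiction.

Fix $i\in F$. We may assume $\sigma_i<1$. Obtain $x'$ from $x$ by setting entry $i$ to zero. In case (b), also increase the entries in $F\setminus\{i\}$ by a total weight of $w_ix_i$. This is possible because

$$\sum_{l\in F\setminus\{i\}}w_l(1-x_l)=w(T)-W-w_i(1-x_i)\ge w_ix_i.$$

Write $(Px')_j=(1+\Delta_j)y_j$. Let $\sigma^+$ and $\sigma^-$ be the sums of the positive and of the negative parts of the $\Delta_j$. Only entry $i$ has decreased, so $0\le\sigma^-\le\pi_ix_i\le\sigma_i$. Consequently,

$$\frac{f(x')}{f(x)}=\prod_{j=1}^m(1+\Delta_j)\ge(1-\sigma^-)(1+\sigma^+).$$

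This proves (a). In case (b) we have $\sigma^+-\sigma^-=\pi^\top(x'-x)=\mu w^\top(x'-x)=0$, so the right-hand side is at least $1-\sigma_i^2$. □

**Theorem 2** *For $k\ge m$, Algorithm 1 is a polynomial time $\rho(m,k)$-approximation algorithm for mRKP, with $m$ part of the input. The ratio satisfies (3).*

***Proof*** Consider an iteration with $|T|=k+d$. Either some deletion preserves $R(T)$, or Lemma 4 applies. In the latter case $\sum_{i\in F}(1-x_i)=d$. The sum has at most $m$ terms, each less than 1. Thus $d<m$, and some $i\in F$ has $x_i\le1-d/m$. By Lemma 4(b),

$$R(T\setminus\{i\})\ge\Big(1-\frac{(m-d)^2}{k^2}\Big)R(T).$$

Each value of $d$ occurs at most once. With $\rho=\rho(m,k)$, the output therefore has value

$$\mathrm{ALG}\ge(1-\eta)^n\,\frac{\mathrm{OPT}}{\rho}\ge\frac{\mathrm{OPT}}{\rho}-n\eta U=\frac{\mathrm{OPT}}{\rho}-\frac1{2k^{2m}}.$$

Both $\mathrm{ALG}$ and $\mathrm{OPT}/\rho$ are integer multiples of $k^{-2m}$, so $\mathrm{ALG}\ge\mathrm{OPT}/\rho$. At most $n^2$ relaxations are solved, and $\log(1/\eta)$ is polynomially bounded.

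Finally, convexity gives $-\ln(1-\theta z)\le-\theta\ln(1-z)$ for $0\le\theta\le1$ and $0\le z<1$. Hence

$$\ln\rho\le-\frac{m^2}{k^2}\sum_{r=1}^{m-1}\ln\Big(1-\frac{r^2}{m^2}\Big)\le-\frac{m^3}{k^2}\int_0^1\ln(1-t^2)\,dt=(2-\ln4)\,\frac{m^3}{k^2}.$$

This is (3). □

### 4.1 Extension to general weights

With general weights, the last deletion may leave capacity unused. This costs one additional first-order factor.

**Theorem 3** *Let $\omega:=\max_iw_i$ and suppose that $\alpha:=m\omega/W<1$. For every $\varepsilon>0$, the maximum of $f$ over the feasible solutions of MOKP can be approximated in polynomial time with ratio $(1+\varepsilon)(1-\alpha)^{-1}(1-\alpha^2)^{-m}$.*

***Proof*** Put $\Phi(T):=R(T)$ for feasible $T$, and otherwise

$$\Phi(T):=(1-\alpha)(1-\alpha^2)^{\min\{m,\,(w(T)-W)/\omega\}}\,R(T).$$

We claim that every infeasible $T$ contains an item $i$ with $\Phi(T\setminus\{i\})\ge\Phi(T)$. This is clear if some deletion preserves $R(T)$. Otherwise Lemma 4 applies, and $w(T)-W=\sum_{l\in F}w_l(1-x_l)<m\omega$.

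Take any $i\in F$, so that $\sigma_i\le\alpha w_i/\omega$. If $T\setminus\{i\}$ is feasible, the claim follows from part (a). If not, it follows from part (b) and

$$1-\sigma_i^2\ge1-\alpha^2w_i/\omega\ge(1-\alpha^2)^{w_i/\omega}.$$

Now run Algorithm 1 with $\Phi$ in place of $R$ until $T$ is feasible, choosing $\eta$ such that $(1-\eta)^n\ge1/(1+\varepsilon)$. □

## 5 Hardness of approximation

We use the following result of Petrank (1994) on three-dimensional matching. There is a constant $\beta>0$ such that, given a family of triples on $3\nu$ elements, it is $\mathcal{NP}$-hard to distinguish two cases: the family contains $\nu$ disjoint triples, or it contains at most $(1-\beta)\nu$ disjoint triples. We may assume that the family has more than $\nu$ members.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $k(m)\ge m$ be a polynomially bounded integer function that is computable in time polynomial in $m$. Then it is $\mathcal{NP}$-hard to approximate mRKP with ratio $\exp(c\,m^3/k^2)$ on instances with $k=k(m)$.*

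***Proof*** Introduce one objective per element, so that $m=3\nu$. Each triple becomes an item with profit $m$ in its three objectives and 0 in the others. Add $k-\nu$ filler items with profit 6 in every objective. Put $B:=m+6(k-\nu)=6k-m$.

**Case 1** There are $\nu$ disjoint triples.
Together with all fillers, they form a solution of value $B^m$.

**Case 2** There are at most $(1-\beta)\nu$ disjoint triples.
Take an optimal solution with exactly $k$ items and profit vector $y>0$. It consists of $\nu+z$ triples and $k-\nu-z$ fillers for some $z\ge0$. Hence $\sum_jy_j=m(B-3z)$.

Let $b$ be the number of uncovered elements. The number of incidences in excess of one per covered element is $3(\nu+z)-(m-b)=3z+b$. Deleting at most this many triples leaves a disjoint family. Therefore $\nu-2z-b\le(1-\beta)\nu$, that is, $2z+b\ge\beta m/3$.

Every uncovered element has $y_j\le B-m$. For these elements we use $\ln t\le t-1-\frac12(1-t)^2$, valid for $0<t\le1$. For the others we use $\ln t\le t-1$. Since $m\le B<6k$, we obtain

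$$\ln\frac{\mathrm{OPT}}{B^m}\le-\frac{3zm}{B}-\frac{bm^2}{2B^2}\le-(2z+b)\frac{m^2}{2B^2}<-\frac{\beta}{216}\cdot\frac{m^3}{k^2}.$$

With $c:=\beta/216$, an algorithm with the stated ratio distinguishes the two cases. □

***Remark 2*** The assumption $k\ge m$ in Theorem 2 cannot be weakened substantially. Take only the triple items, add $\ell$ new objectives with one private item each, and set $k:=\nu+\ell=m-2\nu$. The optimum is positive exactly if there are $\nu$ disjoint triples. For any fixed $\delta>0$, the choice $\ell=\lceil(2\nu)^{1/\delta}\rceil$ shows that no finite ratio is achievable in polynomial time for $k\ge m-m^\delta$, unless $\mathcal P=\mathcal{NP}$.

## 6 Conclusion

For multiobjective knapsack problems in which any $m$ items fit, we bounded the hypervolume of the greedy solutions from below by a mixed volume of linear relaxations. Under a cardinality constraint, and with the origin as reference point, this determines the exact worst case hypervolume of the supported solutions relative to the nondominated set. For a single representative and polynomially bounded $k\ge m$, the best ratio achievable in polynomial time is $\exp(\Theta(m^3/k^2))$ unless $\mathcal P=\mathcal{NP}$.

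Several questions remain. The proof of Lemma 2 uses both the single capacity constraint and the choice of reference point. We do not know the sharp guarantee for other reference points, for several constraints, or for matroids. The constant in the exponent for mRKP is also open, as is the question of whether the estimate in Corollary 1(b) can be improved in polynomial time.
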